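# Local Variance Regularization: Active Local Learning of Lipschitz Functions With a Dimension-Free Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed to estimate the risk of the best $L$-Lipschitz predictor on $\mathbb R^d$, and to evaluate a nearly optimal Lipschitz predictor at a test point, when unlabeled examples are plentiful. Existing local methods use a number of labels that is independent of $L$ but exponential in $d$. We show that the dependence on $d$ disappears whenever the covariate distribution is log-concave: for accuracy $\epsilon$, both tasks can be solved with $(1/\epsilon)^{O(1/\epsilon)}$ nonadaptively chosen labels. The distribution need not be known, the labels are arbitrary, and the Lipschitz constant is not relaxed.

The method penalizes local variance over random neighborhoods. Its analysis rests on a dimension-free inequality: under a log-concave measure, the $L^1$ distance from a bounded function to the Lipschitz class is controlled by the part of its total variation that exceeds slope $L$. We also prove that nonadaptive methods need $\exp(\Omega(\epsilon^{-1/2}))$ labels to estimate the optimal risk, even for Gaussian covariates, and that no dimension-free bound holds for general distributions.

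## 1 Introduction

Consider a prediction problem with i.i.d. examples $(X_i,Y_i)$, $i=1,2,\dots$, where $X_i\in\mathbb R^d$ has distribution $\mu$. Given a loss $\ell$, such as $\ell(a,y)=|a-y|$, the risk of a predictor $h$ is $R(h)=\mathbb E\,\ell(h(X),Y)$. Our benchmark is

$$
\mathrm{opt}_L=\min_{h\in\mathcal H_L}R(h),\qquad 
\mathcal H_L=\big\{h:\mathbb R^d\to[0,1]\ :\ |h(x)-h(x')|\le L\|x-x'\|\ \text{ for all }x,x'\big\},
$$

where $\|\cdot\|$ is the Euclidean norm. We assume nothing about how $Y$ depends on $X$. We work in the *active* model: the covariates $X_i$ are free to inspect, and a label $Y_i$ is revealed only on request. A method is *nonadaptive* if its requests do not depend on the labels it has seen.

Learning a nearly optimal member of $\mathcal H_L$ in full takes a number of labels that grows with both $L$ and $d$. Backurs, Blum and Gupta (2020) studied two tasks that can be much cheaper. The first, *error estimation*, is to estimate $\mathrm{opt}_L$ to within $\epsilon$. For the absolute loss and $Y=f(X)$, this is tolerant $L^1$ testing of the Lipschitz property. The second, *local learning*, is to report the value at a test point of a nearly optimal $h\in\mathcal H_L$ that does not depend on the test point.

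For $d=1$ they solve both tasks with $O(\epsilon^{-6}\log(1/\epsilon))$ labels, whatever the value of $L$. Their multivariate extension uses a number of labels exponential in $d$. We ask whether the number of labels can be independent of $L$ and $d$ at the same time.

### 1.1 Perspectives on the Lipschitz constraint

Three descriptions of the constraint will be useful. We write $\mathrm{clip}(a)$ for the projection of $a\in\mathbb R$ onto $[0,1]$.

**Pairs of points.** By definition, a function fails to be $L$-Lipschitz when some pair $x,x'$ violates the defining inequality. Empirical risk minimization enforces the constraint in this form.

**Excess total variation.** A smooth function $v$ is $L$-Lipschitz exactly when $\|\nabla v\|\le L$ everywhere. Under a probability measure $\nu$, we can measure the failure of this condition by

$$
\mathrm{ETV}(v;\nu)=\int\big(\|\nabla v\|/L-1\big)_+\,d\nu .
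$$

This is an average, so sampling can detect it. It is less clear that a small value forces $v$ to be near $\mathcal H_L$.

**Local variance.** Fix $\eta\in(0,1/10]$ and put $s=\eta/L$. Let $Z=X+s\xi$, with $\xi\sim N(0,I_d)$ independent of $X\sim\mu$. For bounded measurable $u$, define

$$
V_u(z)=\eta^{-2}\,\mathrm{Var}\big(u(X)\mid Z=z\big),\qquad \mathrm{EV}(u)=\mathbb E\big(V_u(Z)-1\big)_+ . \tag{1}
$$

The quantity $V_u$ stands in for $\|\nabla u\|^2/L^2$. It needs no derivatives, and the number of function values needed to estimate it does not depend on $d$.

### 1.2 Why is local learning hard in high dimension?

The usual route to locality is to cut the domain into boxes separated by thin buffers, and to learn only within the box containing the test point. Learning a Lipschitz function on a single box already costs exponentially many labels in $d$.

Enforcing the pairwise constraints on a smaller design does not help. Let $\mu$ be standard Gaussian, let $L=1$, and take $f(x)=\mathrm{clip}(1/2+10\langle e,x\rangle)$ for a random unit vector $e$. This function is a constant distance from $\mathcal H_1$. However, a pair can be violated only if its direction has correlation at least $1/10$ with $\pm e$, which has probability $e^{-\Omega(d)}$. On a nonadaptive design of subexponential size, some member of $\mathcal H_1$ will typically fit the labels perfectly.

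### 1.3 Local variance regularization

We replace the Lipschitz constraint by a penalty, and consider a smoothed version of

$$
\underset{u:\ \mathbb R^d\to[0,1]}{\text{minimize}}\quad R(u)+2\,\mathrm{EV}(u). \tag{2}
$$

For log-concave $\mu$, every nearly optimal $u$ in (2) turns out to be close in $L^1(\mu)$ to a nearly optimal member of $\mathcal H_L$. Moreover, $O(1/\eta)$ preconditioned gradient steps solve the smoothed problem to accuracy $O(\eta)$. The value of each iterate at a point can be estimated from the values of earlier iterates at $\mathrm{poly}(1/\eta)$ random points. Unrolling this recursion produces a random tree of examples, and we request labels only on that tree.

### 1.4 Summary of contributions

- We prove that, under any log-concave measure, the $L^1$ distance from a smooth $[0,1]$-valued function to $\mathcal H_L$ is at most its excess total variation (Theorem 1).
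- For every unknown log-concave $\mu$, we solve error estimation and local learning with $(1/\epsilon)^{O(1/\epsilon)}$ nonadaptive labels, uniformly in $d$ and $L$ (Theorem 2). The local predictions agree with a fixed member of $\mathcal H_L$ up to mean absolute error $\epsilon$.
- We prove that nonadaptive error estimation requires $\exp(\Omega(\epsilon^{-1/2}))$ labels, even for Gaussian covariates and noiseless binary labels (Theorem 3). Its label complexity is therefore $\exp(\epsilon^{-\Theta(1)})$.

### 1.5 Related work

**Active testing and local learning.** Balcan et al. (2012) introduced active testing. Blum and Hu (2018) estimated the error of the best union of intervals with a number of labels independent of the number of intervals. The work closest to ours is Backurs et al. (2020). Their guarantees hold for arbitrary distributions, and their local learner returns exact values of a Lipschitz function. We assume log-concavity and allow a small mean error, and in return we remove the dimension. Proposition 1 shows that some distributional assumption is needed for this.

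**Lipschitz testers, filters and learners.** Jha and Raskhodnikova (2013) initiated the testing and local reconstruction of Lipschitz functions on discrete grids. Berman, Raskhodnikova and Yaroslavtsev (2014) gave non-tolerant $L^1$ testers with query complexity linear in $d$. Lange, Linder, Raskhodnikova and Vasilyan (2023) gave local filters and a tolerant tester on the hypercube, the latter with complexity subexponential in $d$. Lange, Marcussen and Vasilyan (2026) study agnostic proper learning of Lipschitz functions, where the goal is to output an entire hypothesis. We know of no earlier dimension-free estimator of $\mathrm{opt}_L$, even for Gaussian covariates.

**Dimension-free testing in continuous space.** Kothari et al. (2014) and Neeman (2014) test surface area, non-tolerantly, by comparing it with noise sensitivity. Our Lemma 1 plays a similar role for the Lipschitz constant. De, Mossel and Neeman (2021) estimate correlation with smooth functions of $k$ linear directions, at a cost that depends on $k$ and on the smoothness. Ferreira Pinto (2024) uses optimal transport to bound the distance to monotonicity by a gradient functional.

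**Tools.** The proof of Theorem 1 adapts the interpolation argument that Santambrogio (2009) used to bound transport densities, which rests on the displacement convexity of McCann (1997). Our neighborhoods are those of the proximal sampler of Lee, Shen and Tian (2021). We use smoothing and acceleration as in Nesterov (2005), with inexact gradients as in d'Aspremont (2008). The idea of simulating an iterative algorithm locally appears in Kearns, Mansour and Ng (2002) and Parnas and Ron (2007).

## 2 Methods and basic properties

Unless stated otherwise, we make the following *standing assumptions*.

- The distribution $\mu$ is log-concave. Examples include all Gaussians and the uniform distribution on any convex body.
- The loss $\ell(a,y)$ takes values in $[0,1]$, and is convex and 1-Lipschitz in $a\in[0,1]$.

We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_1$ for the inner product of $L^2(\mu)$ and the norm of $L^1(\mu)$. The letters $c,C$ denote positive universal constants.

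### 2.1 Random neighborhoods

The conditional law of $X$ given $Z=z$ is $\mu_z(dx)\propto e^{-\|x-z\|^2/(2s^2)}\mu(dx)$. We can sample it exactly without knowing $\mu$. The routine $\mathsf{Draw}(z)$ scans fresh examples, accepts the $i$th with probability $e^{-\|X_i-z\|^2/(2s^2)}$, and returns the first one accepted. It requests no labels.

Let $(X',Y')$ be the output of $\mathsf{Draw}(Z)$. Then $X$ and $X'$ are i.i.d. given $Z$, and $(X',Y')$ has the law of $(X,Y)$. The move $X\to Z\to X'$ is one step of a Markov chain reversible for $\mu$, whose transition operator we call $P$.

The next lemma compares local variance with the gradient in both directions, and loses no constant in either.

**Lemma 1.** *(a) If $h$ is $L$-Lipschitz, then $V_h(z)\le1$ for all $z$.*

*(b) If $u$ is bounded and measurable, then $v(z)=\mathbb E[u(X)\mid Z=z]$ is smooth, and $\|\nabla v(z)\|^2\le L^2V_u(z)$ for all $z$.*

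The proofs for this section are in Appendix A.

### 2.2 A smooth criterion

We smooth the two terms of (2) separately. For the loss, set

$$
\ell_\eta(a,y)=\min_{b\in\mathbb R}\Big\{\ell(\mathrm{clip}(b),y)+|b-\mathrm{clip}(b)|+\frac{(a-b)^2}{2\eta}\Big\},\qquad a\in\mathbb R .
$$

This is the Moreau envelope of a convex 1-Lipschitz function. Hence it is convex, and its derivative $\ell_\eta'$ in $a$ is bounded by 1 and is $(1/\eta)$-Lipschitz. Also,

$$
\ell_\eta(a,y)\ge \ell(\mathrm{clip}(a),y)-\eta/2\ \text{ for } a\in\mathbb R,\qquad \ell_\eta(a,y)\le\ell(a,y)\ \text{ for }a\in[0,1]. \tag{3}
$$

For the penalty, let $\rho$ be the Huber function: $\rho(t)=t^2/2$ for $|t|\le1$, and $\rho(t)=|t|-1/2$ otherwise. Define

$$
S_u(z)=\eta^{-2}\,\mathbb E\big[\rho(u(X)-u(X'))\mid Z=z\big].
$$

Then $S_u\ge V_{\mathrm{clip}(u)}$, with equality when $u$ takes values in $[0,1]$. Let $\varphi$ be the nondecreasing convex function with $\varphi(1)=0$ and $\varphi'(t)=2\,\mathrm{clip}((t-1)/\eta)$. It vanishes for $t\le1$ and satisfies $\varphi(t)\ge2(t-1)_+-\eta$.

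For bounded measurable $u:\mathbb R^d\to\mathbb R$, our criterion is

$$
F(u)=\mathbb E\,\ell_\eta(u(X),Y')+\mathbb E\,\varphi(S_u(Z)).
$$

The loss uses the label of a neighbor, so we never need a label at a prescribed point. The gradient of $F$ in $L^2(\mu)$ is

$$
G_u(x)=\mathbb E\Big[\ell_\eta'(u(x),Y')+2\eta^{-2}\varphi'(S_u(Z))\,\rho'(u(x)-u(X'))\ \Big|\ X=x\Big]. \tag{4}
$$

We precondition by $M=I+\eta^{-2}(I-P)$. The corresponding inner product is $\langle u,w\rangle_M=\langle Mu,w\rangle_\mu$, and

$$
\|w\|_M^2=\mathbb E\,w(X)^2+\mathbb E\,V_w(Z),\qquad 
M^{-1}=\sum_{j\ge0}p(1-p)^jP^j,\quad p=\frac{\eta^2}{1+\eta^2}. \tag{5}
$$

Applying $M^{-1}$ thus amounts to running the chain for a geometric number of steps, which costs no labels.

**Lemma 2.** *For all bounded measurable $u,w$,*

$$
0\le F(u+w)-F(u)-\langle G_u,w\rangle_\mu\le \frac5\eta\,\|w\|_M^2 .
$$

### 2.3 The local algorithm

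Set $K=\lceil7/\eta\rceil$, $m=\lceil\eta^{-31}\rceil$, $a_k=(k+1)\eta/20$ and $\tau_k=2/(k+2)$. Given functions $g_0,\dots,g_{K-1}$, consider the accelerated iteration started at $u_0=w_0=0$:

$$
v_k=(1-\tau_k)u_k+\tau_kw_k,\qquad w_{k+1}=w_k-a_kg_k,\qquad u_{k+1}=(1-\tau_k)u_k+\tau_kw_{k+1}. \tag{6}
$$

Each of $u_k,v_k,w_k$ has the form $-\sum_{i<k}c_ig_i$, with known coefficients $c_i\in[0,a_i]$ that do not depend on the data.

We take $g_k(x)$ to be the *expected output* of a randomized routine $\mathsf{Grad}_k(x)$, defined recursively below. The iterates are then deterministic functions. To *sample* an iterate at $x$ means to evaluate its linear combination with each $g_i(x)$ replaced by a fresh call to $\mathsf{Grad}_i(x)$. Such a sample is unbiased.

**Routine $\mathsf{Grad}_k(x)$.**

1. Draw $J$ with $\mathbb P(J=j)=p(1-p)^j$. Run the chain for $J$ steps from $x$, arriving at $\tilde x$.
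2. Set $Z=\tilde x+s\xi$ with a fresh Gaussian $\xi$. Call $\mathsf{Draw}(Z)$ repeatedly to obtain $X'_0,\dots,X'_{2m}$. Request the label $Y'_0$.
3. At each of the points $\tilde x,X_0',\dots,X_{2m}'$, average $m$ independent samples of $v_k$. Denote the averages by $\hat v(\cdot)$.
4. Put $\hat S=(m\eta^2)^{-1}\sum_{j=1}^m\rho\big(\hat v(X'_{2j-1})-\hat v(X'_{2j})\big)$, and return
$$
\ell_\eta'(\hat v(\tilde x),Y_0')+2\eta^{-2}\varphi'(\hat S)\,\rho'\big(\hat v(\tilde x)-\hat v(X_0')\big).
$$

The *local prediction* $\hat h(x)$ is the clipped average of $m$ independent samples of $u_K$ at $x$. The *error estimate* $\hat R$ is the average of $\ell(\hat h(X_i),Y_i)$ over $\lceil\eta^{-2}\rceil$ fresh labeled examples, with an independent run of $\hat h$ for each.

## 3 Approximation by Lipschitz functions

We now show that a function with small excess, in either sense of Section 1.1, is close to one that satisfies the Lipschitz constraint exactly.

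**Theorem 1.** *Let $\nu$ be a log-concave probability measure with a density on $\mathbb R^d$, and let $v:\mathbb R^d\to[0,1]$ be continuously differentiable. Then there exists $h\in\mathcal H_L$ such that*

$$
\int|v-h|\,d\nu\le \mathrm{ETV}(v;\nu).
$$

The proof is in Appendix B. By duality, a large distance to $\mathcal H_L$ is witnessed by a transport plan between points whose function values differ by too much. Along the segment joining each such pair, the gradient must exceed $L$. Log-concavity prevents the segments of an optimal plan from crowding into a set of small measure, so the excess is visible under $\nu$.

**Corollary 1.** *For every measurable $u:\mathbb R^d\to[0,1]$, there exists $h\in\mathcal H_L$ with $\|u-h\|_1\le\eta+\mathrm{EV}(u)$.*

*Proof.* The law $\nu$ of $Z$ is log-concave, being a convolution of log-concave measures, and it has a density. Let $v(z)=\mathbb E[u(X)\mid Z=z]$. Since $(\sqrt t-1)_+\le(t-1)_+/2$, Lemma 1(b) gives $\mathrm{ETV}(v;\nu)\le\mathrm{EV}(u)/2$. Theorem 1 then provides $\tilde h\in\mathcal H_L$ with $\mathbb E|v(Z)-\tilde h(Z)|\le\mathrm{EV}(u)/2$. We also have

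$$
\mathbb E|u(X)-v(Z)|\le\eta\,\mathbb E\sqrt{V_u(Z)}\le\eta+\eta\,\mathrm{EV}(u)/2 .
$$

The function $h(x)=\mathbb E\,\tilde h(x+s\xi)$ belongs to $\mathcal H_L$. By Jensen's inequality, $\|u-h\|_1\le\mathbb E|u(X)-\tilde h(Z)|\le\eta+\mathrm{EV}(u)$. ∎

**Remark 1.** Corollary 1 already gives a non-tolerant tester with $\mathrm{poly}(1/\epsilon)$ labels. Suppose $Y=f(X)\in[0,1]$, and take $\eta=\epsilon/10$. If $f\in\mathcal H_L$, then $\mathrm{EV}(f)=0$. If $f$ is $\epsilon$-far from $\mathcal H_L$ in $L^1(\mu)$, then $\mathrm{EV}(f)\ge9\eta$. The variables $(f(X)-f(X'))^2/(2\eta^2)$ lie in $[0,\eta^{-2}]$ and have conditional mean $V_f(Z)$. Hence $O(\eta^{-6})$ pairs at each of $O(\eta^{-6})$ draws of $Z$ suffice to estimate $\mathrm{EV}(f)$ to within $\eta$.

## 4 Label complexity of Lipschitz classes

### 4.1 Impossibility result without log-concavity

We first record that a dimension-free bound cannot hold for all distributions. The argument is the reduction of Jha and Raskhodnikova (2013), based on the method of Blais, Brody and Matulef (2012), applied in the Euclidean metric.

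**Proposition 1.** *Let $\mu$ be uniform on $\{0,1\}^d$, let $L=1/\sqrt2$, and let $\ell$ be the absolute loss. Any method, adaptive or not, that estimates $\mathrm{opt}_L$ to within $0.03$ with probability $2/3$ needs $\Omega(d)$ labels in the worst case.*

*Proof.* For $S,T\subseteq\{1,\dots,d\}$, let $Y=f(X)$ with $f=1/2+(\chi_S+\chi_T)/4$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

If $S\cap T=\emptyset$, then $f$ changes by at most $1/2$ along each edge of the cube. All other pairs of vertices are at distance at least $\sqrt2$. Thus $f$ extends to a member of $\mathcal H_L$, and $\mathrm{opt}_L=0$.

If $i\in S\cap T$, then $f$ changes by 1 along at least half of the edges in direction $i$. These edges are disjoint, so $\mathrm{opt}_L\ge(1-L)/4>0.07$.

Two parties holding $S$ and $T$ can compute any label by exchanging two bits. The claim follows because set disjointness has public-coin communication complexity $\Omega(d)$ (Kalyanasundaram and Schnitger, 1992). ∎

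### 4.2 Upper and lower bounds

Under log-concavity, the dimension no longer affects the number of labels.

**Theorem 2.** *Under the standing assumptions, let $d\ge1$, $L>0$ and $\epsilon\in(0,1/2]$. Run the method of Section 2.3 with $\eta=\epsilon/22$.*

*(a) There is a deterministic $h\in\mathcal H_L$ such that*

$$
R(h)\le\mathrm{opt}_L+\epsilon\qquad\text{and}\qquad \mathbb E\,|\hat h(X)-h(X)|\le\epsilon ,
$$

*where the expectation is over the method and an independent test point $X\sim\mu$.*

*(b) With probability at least $0.99$, we have $|\hat R-\mathrm{opt}_L|\le\epsilon$.*

*(c) Computing $\hat h(X)$ or $\hat R$ takes at most $(1/\epsilon)^{C/\epsilon}$ labels, requested nonadaptively. The number of unlabeled examples is finite almost surely. If $\mu$ is supported in $[0,1]^d$, this number is at most $(1/\epsilon)^{C/\epsilon}(C+CL/\epsilon)^d$ with probability at least $0.99$.*

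The next result shows that nonadaptive methods cannot avoid an exponential dependence on a power of $1/\epsilon$.

**Theorem 3.** *For every sufficiently small $\epsilon>0$ there exists $L\le\epsilon^{-1/2}$ such that the following holds for all large $d$. Let $\mu=N(0,I_d)$ and let $\ell$ be the absolute loss. Suppose a nonadaptive method estimates $\mathrm{opt}_L$ to within $\epsilon$, with probability at least $2/3$, whenever $Y=f(X)$ for a measurable $f:\mathbb R^d\to\{0,1\}$. Then it uses at least $\exp(c\,\epsilon^{-1/2})$ labels. This holds even if it may evaluate $f$ at arbitrary points.*

Sections 4.3 and 4.4 prove parts (a) and (b) of Theorem 2. Part (c) and Theorem 3 are proved in Appendix C.

**Remark 2.** By Remark 1 and Theorem 3, nonadaptive tolerant testing of the Lipschitz property is exponentially harder than non-tolerant testing, although both are dimension-free.

**Remark 3.** The large unlabeled pool serves only to sample from $\mu_z$. If $\mu=N(0,I_d)$ and labels can be requested at chosen points, then no pool is needed, because $\mu_z=N\big(z/(1+s^2),\,s^2I_d/(1+s^2)\big)$. The expected running time is then linear in $d$.

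### 4.3 Analysis: optimization error

Each call to $\mathsf{Grad}_k$ returns a number of magnitude at most $1+4\eta^{-2}\le5\eta^{-2}$. Put $A_k=\sum_{i<k}a_i=k(k+1)\eta/40$. Our choice of $K$ gives $1/\eta\le A_K\le2/\eta$. Consequently, every iterate and every sample of an iterate is bounded in magnitude by

$$
B=10\eta^{-3}.
$$

Nested Monte Carlo errors can grow exponentially with the depth of a recursion. Here they do not, because the iterates are defined through the expected outputs of the routines. Each level receives bounded, exactly unbiased inputs and contributes only a small bias of its own.

**Lemma 3.** *For each $k<K$, we have $g_k=M^{-1}(G_{v_k}+e_k)$, where $\sup_x|e_k(x)|\le\eta/(B+1)$.*

A bias of this size preserves the accelerated rate of convergence.

**Lemma 4.** *For every $h^*\in\mathcal H_L$, we have $F(u_K)\le F(h^*)+2\eta$.*

Both lemmas are proved in Appendix C.

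### 4.4 Analysis: risk

Define $\tilde R(u)=\mathbb E\,\ell(u(X),Y')$ for $[0,1]$-valued $u$. This functional is 1-Lipschitz in $L^1(\mu)$. For $h\in\mathcal H_L$, Lemma 1(a) gives

$$
|\tilde R(h)-R(h)|\le\mathbb E|h(X)-h(X')|\le\sqrt2\,\eta\le2\eta. \tag{7}
$$

Let $h^*$ minimize $R$ over $\mathcal H_L$; it exists by the Arzelà–Ascoli theorem. Its penalty vanishes by Lemma 1(a), so (3) and (7) give $F(h^*)\le\mathrm{opt}_L+2\eta$.

Now put $u=\mathrm{clip}(u_K)$. By (3), the inequality $S_{u_K}\ge V_u$, and the lower bound on $\varphi$,

$$
\tilde R(u)+2\,\mathrm{EV}(u)\le F(u_K)+\tfrac32\eta\le\mathrm{opt}_L+6\eta ,
$$

where the last step uses Lemma 4. Let $h\in\mathcal H_L$ be the function that Corollary 1 associates with $u$. Then

$$
\mathrm{opt}_L\le R(h)\le\tilde R(h)+2\eta\le\tilde R(u)+\mathrm{EV}(u)+3\eta\le\mathrm{opt}_L+9\eta-\mathrm{EV}(u).
$$

This shows that $R(h)\le\mathrm{opt}_L+9\eta$. It also shows that $\mathrm{EV}(u)\le9\eta$, and hence $\|u-h\|_1\le10\eta$.

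For every $x$ we have $\mathbb E|\hat h(x)-u(x)|\le B/\sqrt m\le\eta$. Therefore $\mathbb E|\hat h(X)-h(X)|\le11\eta$, which proves part (a).

It follows that $|\mathbb E\hat R-\mathrm{opt}_L|\le20\eta$. By Hoeffding's inequality, $|\hat R-\mathbb E\hat R|\le2\eta$ except with probability $2e^{-8}$. This proves part (b). ∎

## 5 Discussion

For log-concave covariates, the risk of the best Lipschitz predictor can be estimated from a number of labels that depends only on the accuracy. Log-concavity enters twice: it gives the sharp comparison between local variance and gradients, and it makes excess total variation control the distance to the Lipschitz class.

Three questions remain. The logarithm of the nonadaptive label complexity lies between the orders $\epsilon^{-1/2}$ and $\epsilon^{-1}\log(1/\epsilon)$, and we have not determined its exact order. Theorem 3 does not cover adaptive methods, for which a polynomial bound is not ruled out. Finally, our local predictions are accurate on average over the test point, and we do not know whether a dimension-free guarantee can hold at every point.

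## A Proofs for Section 2

### A.1 Proof of Lemma 1

On the affine hull of its support, $\mu$ has a log-concave density. On the same space, $\mu_z$ therefore has a density $e^{-U}$, where $U$ is $s^{-2}$-strongly convex. For such a measure, the inequality of Brascamp and Lieb (1976) gives

$$
\mathrm{Var}_{\mu_z}(g)\le s^2\,\mathrm{Lip}(g)^2\quad\text{for every Lipschitz } g. \tag{8}
$$

Since $sL=\eta$, this proves (a).

For (b), note that $v$ is a ratio of Gaussian convolutions with positive denominator, so it is smooth. Differentiation gives $\nabla v(z)=s^{-2}\,\mathrm{Cov}_{\mu_z}(u(X),X)$. For a unit vector $e$, apply the Cauchy–Schwarz inequality and then (8) with $g(x)=\langle e,x\rangle$:

$$
\langle e,\nabla v(z)\rangle^2\le s^{-4}\,\mathrm{Var}_{\mu_z}(u)\cdot s^2=L^2V_u(z).\qquad∎
$$

### A.2 Proof of Lemma 2

The map $u\mapsto S_u(z)$ is convex, and $\varphi$ is convex and nondecreasing. Hence $F$ is convex.

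Write $\Delta u=u(X)-u(X')$. Fix $z$, and set $S(t)=S_{u+tw}(z)$. Since $\rho'$ is odd and $X,X'$ are exchangeable given $Z$,

$$
S'(t)=\eta^{-2}\,\mathbb E\big[\rho'(\Delta u+t\Delta w)\,\Delta w\mid Z=z\big]=2\eta^{-2}\,\mathbb E\big[\rho'(\Delta u+t\Delta w)\,w(X)\mid Z=z\big].
$$

This verifies that (4) is the gradient, and the lower bound follows from convexity.

For the upper bound, we use $0\le\rho''\le1$ a.e., $(\rho')^2\le2\rho$, and $\mathbb E[(\Delta w)^2\mid Z=z]=2\eta^2V_w(z)$. With the Cauchy–Schwarz inequality, these give

$$
S''(t)\le2V_w(z),\qquad S'(t)^2\le4S(t)V_w(z).
$$

Now $0\le\varphi'\le2$, and $\varphi'$ is $(2/\eta)$-Lipschitz and constant on each side of $[1,1+\eta]$. So the derivative of $\varphi\circ S$ is Lipschitz, and for almost every $t$,

$$
(\varphi\circ S)''(t)\le4V_w(z)+\frac2\eta\cdot4(1+\eta)V_w(z)\le\frac{10}\eta V_w(z).
$$

The second derivative of $t\mapsto\ell_\eta(u(X)+tw(X),Y')$ is at most $w(X)^2/\eta$ a.e. Integrating twice in $t$, taking expectations, and using (5) completes the proof. ∎

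## B Proof of Theorem 1

We need one result from optimal transport.

**Fact** (Ambrosio, Gigli and Savaré, 2008, Theorem 9.4.12). *Let $\nu$ be a log-concave probability measure with a density, and let $q\in(1,2]$. Let $\alpha_0,\alpha_1\ll\nu$ be probability measures with finite $q$th moments, and let $\pi$ be their optimal coupling for the cost $\|x-y\|^q$. Write $\alpha_t$ for the law of $(1-t)x+ty$ under $\pi$. Then for every $k>1$, the function $t\mapsto\int(d\alpha_t/d\nu)^k\,d\nu$, set to $+\infty$ when $\alpha_t\not\ll\nu$, is convex on $[0,1]$.*

Letting $k\to\infty$ shows that, for any constant $b$,

$$
\alpha_0\le b\nu\ \text{ and }\ \alpha_1\le b\nu\quad\Longrightarrow\quad\alpha_t\le b\nu\ \text{ for all }t\in[0,1]. \tag{9}
$$

**Step 1: Duality.** Dilations preserve log-concavity, so we may take $L=1$. Let $\mathcal L$ be the set of all real-valued 1-Lipschitz functions. Log-concave measures have finite moments of all orders, so $\mathcal L$ is a convex subset of $L^1(\nu)$. The Hahn–Banach theorem gives

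$$
\inf_{h\in\mathcal L}\int|v-h|\,d\nu=\sup_{\|\psi\|_\infty\le1}\Big\{\int\psi v\,d\nu-\sup_{h\in\mathcal L}\int\psi h\,d\nu\Big\}. \tag{10}
$$

Since $\mathcal L$ contains the constants, only functions with $\int\psi\,d\nu=0$ contribute. The choice $\psi=0$ contributes zero.

Otherwise, put $a=\int\psi_+\,d\nu>0$, $\alpha_0=\psi_+\nu/a$ and $\alpha_1=\psi_-\nu/a$. By Kantorovich–Rubinstein duality, the expression in braces equals

$$
a\Big\{\int v\,d(\alpha_0-\alpha_1)-W_1(\alpha_0,\alpha_1)\Big\}, \tag{11}
$$

where $W_q$ denotes the $q$-Wasserstein distance.

**Step 2: Integration along segments.** For all $x,y$,

$$
v(x)-v(y)-\|x-y\|\le\int_0^1\big(\|\nabla v((1-t)x+ty)\|-1\big)_+\,dt. \tag{12}
$$

If $\|x-y\|>1$, the left side is negative because $v$ takes values in $[0,1]$. If $\|x-y\|\le1$, the fundamental theorem of calculus bounds the left side by $\|x-y\|$ times the right side.

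Integrate (12) against the optimal coupling $\pi$ for the cost $\|x-y\|^q$. Both $\alpha_0$ and $\alpha_1$ are at most $\nu/a$, so (9) gives $\alpha_t\le\nu/a$. Also $\int\|x-y\|\,d\pi\le W_q(\alpha_0,\alpha_1)$. Therefore

$$
a\Big\{\int v\,d(\alpha_0-\alpha_1)-W_q(\alpha_0,\alpha_1)\Big\}\le\int(\|\nabla v\|-1)_+\,d\nu .
$$

**Step 3: Passing to the limit.** Evaluate the cost $\|x-y\|^q$ on a $W_1$-optimal coupling. Dominated convergence shows that $\limsup_{q\downarrow1}W_q\le W_1$. Thus (11), and hence (10), is at most $\mathrm{ETV}(v;\nu)$.

Clipping $h$ preserves the Lipschitz bound and does not increase $|v-h|$, so the infimum in (10) may be restricted to $\mathcal H_1$. It is attained there by the Arzelà–Ascoli theorem and bounded convergence. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 3

Let $G_{v_k}(\tilde x)+e_k(\tilde x)$ be the expected output of steps 2–4, given $\tilde x$. By (5), averaging over step 1 applies $M^{-1}$. It remains to bound $e_k$.

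Given the points, each average $\hat v$ has mean absolute error at most $B/\sqrt m$. The function $\rho$ is 1-Lipschitz. Given $Z$, the variables $\rho(v_k(X'_{2j-1})-v_k(X'_{2j}))$ are i.i.d., lie in $[0,2B]$, and have mean $\eta^2S_{v_k}(Z)$. Hence

$$
\mathbb E|\hat S-S_{v_k}(Z)|\le4B\eta^{-2}/\sqrt m .
$$

If we replace $\hat v$ by $v_k$ and $\hat S$ by $S_{v_k}(Z)$ in step 4, the output has mean exactly $G_{v_k}(\tilde x)$. The functions $\ell_\eta',\varphi',\rho'$ have Lipschitz constants $1/\eta,\ 2/\eta,\ 1$, and we have $|\varphi'|\le2$ and $|\rho'|\le1$. It follows that

$$
|e_k(\tilde x)|\le\frac B{\sqrt m}\Big[\frac1\eta+\frac2{\eta^2}\Big(\frac8{\eta^3}+4\Big)\Big]\le\frac{25B}{\eta^5\sqrt m}\le250\,\eta^{15/2}.
$$

Finally, $B+1\le11\eta^{-3}$, and $2750\,\eta^{9/2}\le\eta$ for $\eta\le1/10$. ∎

### C.2 Proof of Lemma 4

Define the affine functional $F_k(u)=F(v_k)+\langle G_{v_k},u-v_k\rangle_\mu$. By Lemma 2, $F_k\le F$. The parameters satisfy

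$$
A_{k+1}(1-\tau_k)=A_k,\qquad A_{k+1}\tau_k=a_k,\qquad \frac{10}\eta A_{k+1}\tau_k^2=\frac{k+1}{k+2}\le1 .
$$

By (6), $u_{k+1}-v_k=\tau_k(w_{k+1}-w_k)$. The upper bound in Lemma 2 therefore gives

$$
A_{k+1}F(u_{k+1})\le A_kF(u_k)+a_kF_k(w_{k+1})+\tfrac12\|w_{k+1}-w_k\|_M^2. \tag{13}
$$

Since $|w_{k+1}-h^*|\le B+1$, Lemma 3 gives

$$
F_k(w_{k+1})=F_k(h^*)+\langle G_{v_k},w_{k+1}-h^*\rangle_\mu\le F(h^*)+\langle g_k,w_{k+1}-h^*\rangle_M+\eta .
$$

Next, $a_kg_k=w_k-w_{k+1}$, so

$$
2a_k\langle g_k,w_{k+1}-h^*\rangle_M=\|w_k-h^*\|_M^2-\|w_{k+1}-h^*\|_M^2-\|w_{k+1}-w_k\|_M^2 .
$$

Substitute the last two displays into (13) and sum over $k<K$. This yields

$$
F(u_K)\le F(h^*)+\eta+\frac{\|h^*\|_M^2}{2A_K}.
$$

By (5) and Lemma 1(a), $\|h^*\|_M^2\le2$. The result follows from $A_K\ge1/\eta$. ∎

### C.3 Proof of Theorem 2(c)

**Labels.** The points that the method visits do not depend on any label, so it is nonadaptive. Let $n_k$ be the number of labels used by $\mathsf{Grad}_k$, including its recursive calls. Then

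$$
n_k\le1+m(2m+2)\sum_{i<k}n_i .
$$

By induction, $\sum_{i<K}n_i\le(5m^2)^K$. One prediction thus uses at most $m(5m^2)^K\le(1/\epsilon)^{C/\epsilon}$ labels. The same bound holds for $\hat R$ after increasing $C$.

**Unlabeled examples.** Let $\nu(z)$ denote the density of $Z$. The routine $\mathsf{Draw}(z)$ accepts each example with probability $(2\pi s^2)^{d/2}\nu(z)>0$, so it terminates almost surely.

Condition on all the geometric variables $J$. By stationarity, the argument of each call to $\mathsf{Draw}$ then has density $\nu$. If $T$ is the number of examples that one call scans, Jensen's inequality gives $\mathbb E\sqrt T\le(2\pi s^2)^{-d/4}\int\sqrt\nu$.

If $\mu$ is supported in the unit cube, the Cauchy–Schwarz inequality gives

$$
\Big(\int\sqrt\nu\Big)^2\le\int e^{-\sum_i|z_i|/(1+s)}\,dz\ \cdot\ \mathbb E\,e^{\sum_i|Z_i|/(1+s)}\le\big(C(1+s)\big)^d .
$$

Thus $\mathbb E\sqrt T\le(C+C/s)^{d/2}$. Since $\mathbb EJ=\eta^{-2}$, the expected number of calls is at most $(1/\epsilon)^{C/\epsilon}$. The claim follows from subadditivity of the square root and Markov's inequality. ∎

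### C.4 Proof of Theorem 3

We use many random cells and one hidden direction, as in the tolerant testing lower bounds of Pallavoor, Raskhodnikova and Waingarten (2022) and Chen et al. (2025). Within each cell we place a profile whose Lipschitz fit depends on whether two distant signs agree.

**Step 1: Cells.** Let $r$ be a large integer, and set $\omega=1/r$, $L=r/2$ and $N=\lfloor1/\bar\Phi(r)\rfloor$, where $\bar\Phi$ is the standard normal tail function. Let $e_0,\dots,e_N$ be a uniformly random orthonormal frame. Write $t(x)=\langle x,e_0\rangle$ and $x^\perp=x-t(x)e_0$. For $1\le i\le N$, define

$$
\mathcal C_i=\Big\{x:\ \langle x,e_i\rangle>r+\omega,\ \ \langle x,e_j\rangle\le r\text{ for all }j\notin\{0,i\},\ \ \|x^\perp\|^2\le(1+r^{-2})d-4\Big\}.
$$

The cells are disjoint and invariant under translation along $e_0$. Points $x,x'$ in different cells satisfy $\|x^\perp-x'^\perp\|^2\ge2\omega^2$.

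The total measure $\kappa=\mu(\bigcup_i\mathcal C_i)$ does not depend on the frame. As $d\to\infty$, it tends to $N\bar\Phi(r+\omega)(1-\bar\Phi(r))^{N-1}$, and this tends to $e^{-2}$ as $r\to\infty$. We may thus assume $\kappa\ge1/10$.

**Step 2: Labels.** Let $\Lambda_0$ be the triangle wave on $[0,1]$ with period $\omega$, slopes $\pm1$ and range $[-\omega/4,\omega/4]$, which starts at zero and increases first. Set $\Lambda_0=0$ outside $[0,1]$. With $\theta=\omega^2/12$ and signs $\sigma_i,\sigma_i'\in\{\pm1\}$, define

$$
\Lambda_i(t)=\Lambda_0(t)+\sigma_i\theta\,\mathrm{clip}(1+6t/\omega)+\sigma_i'\theta\,\mathrm{clip}(6(t-1)/\omega).
$$

The right derivative $\Lambda_i'$ is bounded by 1 and vanishes outside $[-2,2]$. It involves $\sigma_i$ only on $[-\omega/6,0)$, and $\sigma_i'$ only on $[1,1+\omega/6)$.

Let $\gamma$ be the standard normal density on $\mathbb R$. Set $b(x)=\gamma(2)\Lambda_i'(t(x))/\gamma(t(x))$ on $\mathcal C_i$, and $b=0$ outside the cells. Then $|b|\le1$. For now, take random labels $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid X=x)=(1+b(x))/2$. For any $[0,1]$-valued $h$, we have $R(h)=\frac12-\int b\,(h-\frac12)\,d\mu$. Hence

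$$
\mathrm{opt}_L=\tfrac12-D,\qquad D=\sup\Big\{\int bg\,d\mu:\ \mathrm{Lip}(g)\le L,\ |g|\le\tfrac12\Big\}.
$$

Draw the $\sigma_i$ independently and uniformly. Under hypothesis $H_-$, set $\sigma_i'=-\sigma_i$ for all $i$. Under $H_+$, set $\sigma_i'=\sigma_i$ for all $i$.

**Step 3: Separation.** Under $H_-$, each $\Lambda_i$ has compact support. On any line in $\mathcal C_i$ parallel to $e_0$, integration by parts gives $\int\Lambda_i'g\,dt\le L\int|\Lambda_i|\,dt$. The values of $\Lambda_0$ on $[0,1]$ are uniformly distributed over its range, and the two ramps together contribute $\theta\omega/6$. Therefore

$$
\int|\Lambda_i|\,dt=\frac\omega8+\frac{2\theta^2}\omega+\frac{\theta\omega}6=\frac\omega8+\frac{\theta\omega}3,
\qquad\text{so}\qquad 
D\le\gamma(2)\kappa L\Big(\frac\omega8+\frac{\theta\omega}3\Big).
$$

Under $H_+$, let $\zeta(t)=-\int_0^t\mathrm{sign}(\Lambda_0)$. This function is 1-Lipschitz, takes values in $[-\omega/2,0]$, and vanishes outside $[0,1]$. Define $g(x)=L\big(\zeta(t(x))+\sigma_i\omega/3\big)$ on $\mathcal C_i$. Then $|g|\le5/12$, and $g$ is $L$-Lipschitz on each cell. For $x,x'$ in different cells, put $\delta=|\zeta(t(x))-\zeta(t(x'))|\le\omega/2$. Then

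$$
\frac{|g(x)-g(x')|^2}{L^2}\le\Big(\delta+\frac{2\omega}3\Big)^2\le\delta^2+2\omega^2\le\|x-x'\|^2 .
$$

So $g$ extends to an $L$-Lipschitz function on $\mathbb R^d$ with $|g|\le1/2$. We have $\int\Lambda_i'\zeta\,dt=\int|\Lambda_0|\,dt=\omega/8$ and $\int\Lambda_i'\,dt=2\sigma_i\theta$. It follows that

$$
D\ge\gamma(2)\kappa L\Big(\frac\omega8+\frac{2\theta\omega}3\Big).
$$

The two bounds on $D$ are deterministic and differ by $\gamma(2)\kappa/(72r^2)$. Take $r=\lfloor c_1\epsilon^{-1/2}\rfloor$, with $c_1$ a small universal constant, so that this difference exceeds $4\epsilon$.

**Step 4: Indistinguishability.** Fix $n\le e^{r/5}$ query points, and reveal the exact value of $b$ at each. Call a pair of queries $x,x'$ *informative* if both lie in the same cell, $|t(x)|,|t(x')|\le2$, and $|t(x)-t(x')|\ge1$. This event depends only on the frame. If no pair is informative, then at most one of $\sigma_i,\sigma_i'$ is observed for each $i$. The answers then have the same conditional law under $H_-$ and $H_+$.

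An informative pair must satisfy $\|x\|^2,\|x'\|^2\le(1+r^{-2})d$, together with

$$
|\langle x-x',e_0\rangle|\ge1\qquad\text{and}\qquad\langle x+x',e_i\rangle>2r\ \text{ for some }i\ge1. \tag{14}
$$

By rotation invariance, we may assume that the queries lie in the span of the first $n$ coordinates. A corner of fixed size in a uniformly random orthogonal matrix, multiplied by $\sqrt d$, converges in total variation to a standard Gaussian matrix (Diaconis, Eaton and Lauritzen, 1992). In bounding the probability of (14), we may therefore treat the $e_i$ as independent $N(0,I_d/d)$ vectors. The resulting error is $o(1)$ as $d\to\infty$, uniformly over the queries.

Put $\Delta=\|x-x'\|/\sqrt d$. We may assume $x\ne\pm x'$, since otherwise (14) is impossible. The first event in (14) has probability at most $2e^{-1/(2\Delta^2)}$. By the parallelogram law, the variance $\lambda$ of $\langle x+x',e_i\rangle/2$ is at most $1+r^{-2}-\Delta^2/4$. Using $1/\lambda\ge2-\lambda$ and $N\le Cre^{r^2/2}$, the second event has probability at most

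$$
Ne^{-r^2/(2\lambda)}\le Cr\,e^{-r^2\Delta^2/8}.
$$

The two events are independent, and $1/(2\Delta^2)+r^2\Delta^2/8\ge r/2$. A union bound over pairs shows that the laws of the answers under $H_-$ and $H_+$ differ in total variation by at most

$$
Cn^2re^{-r/2}+o(1).
$$

This is below $1/10$ for large $r$ and $d$. The bound holds for every query set, so it also holds for randomized nonadaptive methods.

**Step 5: Noiseless labels.** Partition $\mathbb R^d$ into a grid of small cubes. On each cube, let $f$ equal an independent bit with mean $(1+b(x_c))/2$, where $x_c$ is the center of the cube. Any $n$ values of $f$ can be simulated from the values of $b$ at $n$ centers, so Step 4 still applies.

Now let the mesh tend to zero, with $d$ fixed. The function $b$ is continuous almost everywhere, and the largest measure of a cube tends to zero. Hence, for each fixed $h$, the risk under $Y=f(X)$ converges in probability to the risk in Step 2. Both risks are 1-Lipschitz in $L^1(\mu)$, and $\mathcal H_L$ is totally bounded in that space, so the convergence is uniform over $\mathcal H_L$. For a fine enough mesh, $\mathrm{opt}_L$ therefore changes by at most $\epsilon$, except with probability $1/100$ under each hypothesis.

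By Step 3, a method with the stated accuracy would identify the hypothesis with probability at least $2/3-1/100$ under each of $H_-$ and $H_+$. This requires total variation distance greater than $3/10$, which contradicts Step 4 if $n\le e^{r/5}$. Thus $n>e^{r/5}\ge\exp(c\,\epsilon^{-1/2})$. ∎
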